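\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PX}{\mathbb P_X}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\T}{\mathbb T}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\operatorname{TV}}

\title{Fast kernel methods with little regularization:\\ Sharp worst-case exponents for integer-order penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncating a Sobolev kernel of order $s>d/2$ to about $n^{d/(2s+d)}$ Fourier modes makes ridge regression computable in quasi-linear time. Doum\`eche, Bach, Biau, and Boyer showed that this estimator keeps the minimax rate for $n^{-1}\le\lambda\le n^{-2s/(2s+d)}$, and that a low-bias variant does so at the upper end of this range. We determine how far these ranges extend. For penalties of integer order at most $s$, design densities bounded only from above, and $\lambda\le1$ no smaller than a power of $1/n$, we compute the worst-case risk up to a factor $n^{o(1)}$. The low-bias estimator is minimax only when $\lambda$ is of order $n^{-2s/(2s+d)}$. For the Sobolev estimator with integer $s$, the exponent of the lower limit $n^{-1}$ is optimal when $d\ge2$, whereas the limit drops to $n^{-(2s+2)/(2s+1)+o(1)}$ when $d=1$. The obstruction for this estimator is created by the truncation and needs no noise. If $d\ge2$ and $\lambda$ is polynomially smaller than the minimax rate, the fit to exact values of a unit-norm target can diverge polynomially in $L^2$ of the domain, while the untruncated fit stays bounded.
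\end{abstract}

\section{Introduction}

\paragraph{Truncated kernel methods.}
When a kernel is expanded on a grid of frequencies, its covariance matrix is Toeplitz and can be assembled with a non-uniform fast Fourier transform \citep{greengard,doumeche}. \citet{doumeche} keep the frequencies up to $m\approx n^{1/(2s+d)}$ and study two ridge estimators, assuming only an upper bound on the design density. The Sobolev estimator attains the minimax rate $\delta_n=n^{-2s/(2s+d)}$ for every $\lambda\in[n^{-1},\delta_n]$. The low-bias estimator, which penalizes the unweighted coefficients, attains it for $\lambda=\delta_n$. The truncation already balances the approximation error against the number of parameters, so one may suspect that $\lambda$ could be taken much smaller.

The restriction on $\lambda$ comes from the factor $1+\alpha^2/(\lambda n)$ in the leave-one-out analysis of ridge regression \citep{mourtada,bach}, where $\alpha$ bounds the norm of the features. Lower bounds for ridge regression are known for feature distributions built for that purpose \citep{vaskevicius}, but they do not say what happens with a prescribed Fourier feature map. Results for small $\lambda$, such as those of \citet{li} and \citet{barzilai}, impose conditions on the eigenfunctions that an upper bound on the density does not provide uniformly. In numerical analysis, the stability of Fourier extensions has been studied for well-spread nodes \citep{adcock}, and that of regularized least squares for suitably sampled nodes \citep{herremans}. \citet{barnett} bound the effect of Fourier truncation on the fit from above. To our knowledge, the worst-case risk of the truncated estimators for small $\lambda$ has not been determined.

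\paragraph{Contributions.}
We compute this risk, up to a factor $n^{o(1)}$, for every Sobolev penalty of integer order $0\le t\le s$ and every polynomially small $\lambda$ (Theorem~\ref{thm:main}). The smallest regularization compatible with the minimax rate is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Estimator & Sufficient in \citet{doumeche} & Threshold\\
\hline
Low-bias, any $d$ & $n^{-2s/(2s+d)}$ & $n^{-2s/(2s+d)}$, up to constants\\
Sobolev, integer $s$, $d\ge2$ & $n^{-1}$ & $n^{-1+o(1)}$\\
Sobolev, integer $s$, $d=1$ & $n^{-1}$ & $n^{-(2s+2)/(2s+1)+o(1)}$\\
\hline
\end{tabular}
\end{center}

The first line is explained by noise on small clusters of inputs. The second has a different cause. We construct a noiseless problem in which the estimator, in trying to fit the discarded frequencies, acquires a very large smooth component. The construction rests on the logarithmic capacity of sets of codimension two. Such sets do not exist on the line, where we prove that the effect is weaker by a factor $m^{1+o(1)}$. This last step uses the solution by \citet{shadrin} of de Boor's conjecture on spline projections.

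\section{Common setting}

\subsection{Regression on a truncated Fourier basis}

\paragraph{General assumptions.}
We rescale the setting of \citet{doumeche} so that the Fourier basis is $(e^{i\langle k,x\rangle})_{k\in\mathbb Z^d}$ on $\T^d=(\mathbb R/2\pi\mathbb Z)^d$. Integrals, volumes, and densities refer to the normalized Lebesgue measure of $\T^d$. For a function $g$ with Fourier coefficients $\theta_k$, let
\[
\|g\|_t^2=\sum_{k\in\mathbb Z^d}w_k(t)|\theta_k|^2,\qquad w_k(0)=1,\qquad w_k(t)=1+\|k\|_2^{2t}\quad(t>0).
\]
We observe $n$ independent copies $(X_j,Y_j)$ of a pair $(X,Y)$ such that:
\begin{itemize}
\item[(i)] $X$ lies in a fixed Lipschitz domain $\Omega\subseteq[-\pi/2,\pi/2]^d$;
\item[(ii)] $Y=f^\star(X)+\varepsilon$, with $\E(\varepsilon\mid X)=0$ and $\E(\varepsilon^2\mid X)\le\sigma^2$, where $\sigma>0$ is fixed;
\item[(iii)] $f^\star$ is a real function on $\T^d$ with $\|f^\star\|_s\le1$, where $s>d/2$ is fixed;
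\item[(iv)] the law $\PX$ has a density bounded by a fixed constant $\kappa>1/|\Omega|$.
\end{itemize}
By the Sobolev extension theorem, (iii) amounts to a bound on the $H^s(\Omega)$ norm. In (iv), the value $\kappa=1/|\Omega|$ would allow only the uniform design.

\paragraph{Estimators.}
Let $m=\lceil n^{1/(2s+d)}\rceil$, and let $H_m$ be the space of real trigonometric polynomials with frequencies $\|k\|_\infty\le m$. Its dimension is $D=(2m+1)^d$, and
\[
\delta_n=n^{-2s/(2s+d)}\asymp m^{-2s}\asymp D/n .
\]
Throughout, $t$ is a fixed \emph{integer} with $0\le t\le s$, and
\[
\hat f=\operatorname*{argmin}_{g\in H_m}\ \frac1n\sum_{j=1}^n(g(X_j)-Y_j)^2+\lambda\|g\|_t^2 .
\]
Allowing complex coefficients gives the same minimizer. The case $t=0$ is the low-bias estimator, and $t=s$ is the Sobolev estimator. We write $\bar f$ for the fit obtained from the exact values $Y_j=f^\star(X_j)$, and set
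\[
\alpha^2=\sum_{\|k\|_\infty\le m}\frac1{w_k(t)},\qquad r=\frac{\alpha^2}{\lambda n}.
\]
Thus $\|g\|_\infty\le\alpha\|g\|_t$ on $H_m$. The order of $\alpha^2$ is $m^{d-2t}$ if $t<d/2$, $\log m$ if $t=d/2$, and $1$ if $t>d/2$.

\subsection{Worst-case risk}

Let
\[
R_n(\lambda)=\sup\ \E\big(\|\hat f-f^\star\|_{L^2(\PX)}^2\big),
\]
where the supremum is over all distributions satisfying (i)--(iv). We fix $B>0$, arbitrarily large, and $\eta>0$, arbitrarily small. The constants in $\lesssim$, $\gtrsim$, and $\asymp$, as well as the meaning of ``$n$ large'', depend only on $d,s,t,\Omega,\kappa,\sigma,B$, and $\eta$.

\begin{theorem}[Worst-case risk]\label{thm:main}
Let $0\le t\le s$ be an integer. Set $r_\star=r/m$ if $d=1$ and $t\ge1$, and $r_\star=r$ otherwise. For $n$ large and all $n^{-B}\le\lambda\le1$,
\[
\lambda+\delta_n+n^{-\eta}\delta_nr_\star\ \lesssim\ R_n(\lambda)\ \lesssim\ \lambda+\delta_n+n^{\eta}\delta_nr_\star .
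\]
\end{theorem}

\begin{cor}[Admissible regularization]\label{cor:window}
Call a sequence $(\lambda_n)$ admissible if $R_n(\lambda_n)=\mathcal O(\delta_n)$.
\begin{itemize}
\item[(a)] For the low-bias estimator, a sequence with $n^{-B}\le\lambda_n\le1$ is admissible if and only if $\lambda_n/\delta_n$ stays bounded away from $0$ and $\infty$.
\item[(b)] For the Sobolev estimator with integer $s$ and $d\ge2$, the sequence $\lambda_n=n^{-a}$, $a\ge0$, is admissible if and only if $\frac{2s}{2s+d}\le a\le1$.
\item[(c)] For the Sobolev estimator with integer $s$ and $d=1$, the sequence $\lambda_n=n^{-a}$, $a\ge0$, is admissible if $\frac{2s}{2s+1}\le a<\frac{2s+2}{2s+1}$. It is not admissible if $a$ lies outside the closure of this interval. At the right endpoint, $R_n(\lambda_n)=n^{o(1)}\delta_n$.
\end{itemize}
\end{cor}

Both statements follow from the four propositions of the next two sections. All proofs are in the appendix.

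\section{Low-bias Sobolev regression}

The two bounds of this section hold for every $t$. They agree up to a logarithm when $t<d/2$, and in particular for the low-bias estimator.

\begin{prop}[General upper bound]\label{prop:upper}
Under Assumptions (i)--(iv), for every $\lambda>0$,
\begin{equation}\label{eq:oracle}
\E\big(\|\hat f-f^\star\|_{L^2(\PX)}^2\big)\le(1+r)^2\inf_{g\in H_m}\big\{\|f^\star-g\|_{L^2(\PX)}^2+\lambda\|g\|_t^2\big\}+\sigma^2(1+r)\frac Dn .
\end{equation}
Moreover, for $n$ large and $0<\lambda\le1$,
\[
R_n(\lambda)\lesssim\lambda+\delta_n+\delta_n\,r\min(r,\log n).
\]
\end{prop}

Inequality~\eqref{eq:oracle} is that of \citet[Propositions~3.1 and~3.2]{doumeche}, with a smaller constant. Their treatment of the approximation term bounds a trace of the form $\operatorname{tr}((C+\lambda n)^{-1}C)$ by one, which fails in general. We therefore include a short proof, by standard arguments, that avoids this step.

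\begin{prop}[Amplification of the noise]\label{prop:noise}
For $n$ large and $n^{-B}\le\lambda\le1$,
\[
R_n(\lambda)\gtrsim\lambda+\delta_n+\delta_n\frac{m^{d-2t}}{\lambda n}.
\]
\end{prop}

For $t=0$, this reads $R_n(\lambda)\gtrsim\lambda+\delta_n^2/\lambda$. The design in the proof has about $m^d$ clusters, each of mass $1/n$. Their diameter is tuned so that a divided difference of the noise on a cluster is just worth fitting.

For the Sobolev estimator, $m^{d-2s}$ tends to zero. Proposition~\ref{prop:noise} then leaves open the possibility that $\lambda$ could be as small as $\delta_n^2$. The next section shows that a second phenomenon intervenes earlier, except when $d=s=1$, where the two thresholds coincide.

\section{Sobolev regression}

\subsection{Instability without noise}

Let $\bar f_\infty$ be the fit to the exact values when the minimization is carried out over the whole space $H^s(\T^d)$, with $t=s$. Comparing its objective with that of $f^\star$ gives $\|\bar f_\infty\|_s\le1$, whatever the design and $\lambda$. This property is lost after truncation.

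\begin{prop}[Amplification of the truncation error]\label{prop:alias}
Let $1\le t\le s$ be an integer. For $n$ large and $n^{-B}\le\lambda\le n^{-\eta}\delta_n$, there are a target satisfying (iii) and a design satisfying (iv), with density at least $1/n$ on $\Omega$, such that, with probability at least $1/8$,
\[
\|\bar f-f^\star\|_{L^2(\Omega)}^2\gtrsim n^{-\eta}\times
\begin{cases}
\delta_n/\lambda&\text{if }d\ge2,\\
\delta_n/(m\lambda)&\text{if }d=1.
\end{cases}
\]
\end{prop}

For $d\ge2$, this is the largest possible order up to the factor $n^{-\eta}$, since one always has $\E\|\bar f\|_t^2\lesssim1+\delta_n/\lambda$; see~\eqref{eq:J}. In other words, the $L^2$ norm of the fit can be nearly as large as the bound on its Sobolev norm.

The proposition also applies inside the admissible range. For example, take $d=s=t=2$ and $\lambda=1/n$. The estimator is then minimax in $L^2(\PX)$, yet its squared error in $L^2(\Omega)$ can reach $n^{1/3-\eta}$ on noiseless data. This error is harmless for $\PX$ only because it occurs where the design has little mass. It enters the risk as soon as $\lambda$ is polynomially smaller than $1/n$.

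\subsection{The one-dimensional case}

The factor $1/m$ in Proposition~\ref{prop:alias} cannot be removed by a better construction.

\begin{prop}[Improved bound on the line]\label{prop:line}
Let $d=1$, and let $1\le t\le s$ be an integer. For $n$ large and $n^{-B}\le\lambda\le1$,
\[
R_n(\lambda)\lesssim\lambda+\delta_n+n^\eta\frac{\delta_n}{m\lambda n}.
\]
Moreover, under Assumptions (i)--(iv), $\E\|\bar f-f^\star\|_\infty^2\lesssim1+n^\eta\delta_n/(m\lambda)$.
\end{prop}

In the one-dimensional example of \citet{doumeche}, where $s=1$ and $m\approx n^{1/3}$, the rate $n^{-2/3}$ therefore holds for $\lambda=n^{-a}$ whenever $2/3\le a<4/3$. It fails in the worst case for $a>4/3$.

\section*{Conclusion}

For integer-order penalties, we have found the exponent of the worst-case risk of Fourier-truncated ridge regression at every polynomial level of regularization. On this scale, the ranges of $\lambda$ given by \citet{doumeche} for their two Sobolev estimators are optimal, with one exception: the Sobolev estimator in dimension one. The unfavorable designs depend on $n$ and have regions of very low density, so our lower bounds do not concern the uniform designs of their experiments. The order of the subpolynomial factors and the case of non-integer penalties remain open.

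\appendix
\section{Proofs}

\paragraph{Notation.}
A quantity is \emph{negligible} if it is $\mathcal O(n^{-A})$ for every $A$. When $\lambda\ge n^{-B}$, it remains negligible after division by $\lambda$. We write $\nu(g)=\int g\,d\nu$, and $\Pn$ for the empirical measure of the inputs. The Fourier projection on $H_m$ is $\Pi_m$, and $f_m=\Pi_mf^\star$. Let
\[
\mathcal J(g)=\Pn\big((g-f^\star)^2\big)+\lambda\|g\|_t^2 .
\]
Parseval's identity gives $\PX((f^\star-f_m)^2)\le\kappa m^{-2s}$ and $\|f_m\|_t^2\le\|f^\star\|_t^2\le2$. Also, $\|f^\star-f_m\|_\infty\lesssim1$ because $s>d/2$. Hence, for $\lambda\le1$,
\begin{equation}\label{eq:J}
\mathcal J(\bar f)\le\mathcal J(f_m)\lesssim1,\qquad\E\mathcal J(f_m)\lesssim\delta_n+\lambda .
\end{equation}
Since $\hat f$ is linear in the responses, its risk is the sum of the \emph{noiseless term} $\E\PX((\bar f-f^\star)^2)$ and the \emph{variance term} $\E\PX((\hat f-\bar f)^2)$.

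\paragraph{Geometry for the lower bounds.}
For a compact set $E$, let $E(\rho)$ be its closed $\rho$-neighborhood in the sup-norm. Fix a compact $K\subset\Omega$ with $\kappa|K|>1$. In Sections~\ref{app:noise} and~\ref{app:alias}, we translate a point of $\Omega\setminus K$ to the origin, and fix $b>0$ such that $U=[-4b,4b]^d\subset\Omega\setminus K$ and $K(4b)\subset\Omega$.

\subsection{Proof of Proposition~\ref{prop:upper}}

\paragraph{Leave-one-out bound.}
We use exchangeability, as in \citet{mourtada}. Add an independent input $X_{n+1}$, and let $H$ be the hat matrix of the least-squares fit on the $n+1$ inputs with penalty $n\lambda\|g\|_t^2$. Set
\[
\ell_i=\sup_{g\in H_m\setminus\{0\}}\frac{g(X_i)^2}{\sum_{j\ne i}g(X_j)^2+n\lambda\|g\|_t^2}\le r .
\]
By the Sherman--Morrison formula, $H_{ii}=\ell_i/(1+\ell_i)$, and the leave-one-out residual of a response vector $y$ at $X_i$ is $(1+\ell_i)((I-H)y)_i$. For every $g\in H_m$,
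\[
\|(I-H)y\|_2^2\le\sum_{j=1}^{n+1}(y_j-g(X_j))^2+n\lambda\|g\|_t^2 .
\]
Taking $y_j=f^\star(X_j)$ and averaging the squared leave-one-out residuals bounds the noiseless term by the first term of~\eqref{eq:oracle}.

Next, $\hat f(X_{n+1})$ is a linear combination of $Y_1,\dots,Y_n$ whose coefficients have squared Euclidean norm at most $\ell_{n+1}$. Therefore
\begin{equation}\label{eq:var}
\E\PX\big((\hat f-\bar f)^2\big)\le\frac{\sigma^2}{n+1}\E\sum_{i=1}^{n+1}\ell_i,
\qquad\text{where}\quad\sum_{i=1}^{n+1}\frac{\ell_i}{1+\ell_i}=\operatorname{tr}H\le D .
\end{equation}
As $\ell_i\le r$, this proves~\eqref{eq:oracle}.

\paragraph{Linear dependence on $r$.}
The matrix Chernoff inequality \citep{tropp} states the following. If independent positive semi-definite $D\times D$ matrices have norm at most $L$ and their sum has mean $I$, then this sum is $\succeq I/2$ with probability at least $1-De^{-1/(8L)}$.

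Let $\lambda_0=64\alpha^2n^{-1}\log n$. Apply the inequality to the forms $n^{-1}(g(X_j)^2+\lambda_0\|g\|_t^2)$, written in an orthonormal basis for $\PX(g^2)+\lambda_0\|g\|_t^2$. For $n$ large, one can take $L=1/(32\log n)$. With probability at least $1-n^{-3}$, we obtain
\[
\PX(g^2)\le2\Pn(g^2)+\lambda_0\|g\|_t^2\qquad\text{for all }g\in H_m .
\]
The function $g=\bar f-f_m$ satisfies $\Pn(g^2)+\lambda\|g\|_t^2=\mathcal J(f_m)-\mathcal J(\bar f)$. On the above event, $\PX(g^2)\le(2+64r\log n)\mathcal J(f_m)$. On its complement, $\PX(g^2)\le\alpha^2\|g\|_t^2\lesssim nr$.

Together with~\eqref{eq:oracle} and~\eqref{eq:J}, this bounds the noiseless term by a constant times
\[
\min\{(1+r)^2,\ 1+r\log n\}\,(\delta_n+\lambda).
\]
If $r\le1$, the risk is $\mathcal O(\delta_n+\lambda)$. If $r>1$, then $\lambda<\alpha^2/n\lesssim\delta_n$, and the stated bound follows as well. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

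\paragraph{The first two terms.}
The bound $R_n(\lambda)\gtrsim\delta_n$ is the classical minimax lower bound for a uniform design and Gaussian noise \citep{stone}.

For the term $\lambda$, fix a nonzero smooth $f^\star$ supported in $U$ with $\|f^\star\|_s\le1$. Let $\PX$ put mass $c\lambda$ uniformly on $\Omega$ and the rest uniformly on $K$. For a small constant $c$, (iv) holds and
\[
\E\|\bar f\|_0^2\le\lambda^{-1}\E\mathcal J(0)=c\|f^\star\|_0^2/|\Omega|\le\|f^\star\|_0^2/4 .
\]
Thus $\E\|\bar f-f^\star\|_{L^2(\Omega)}^2\ge\|f^\star\|_0^2/4$, and the risk is $\gtrsim\lambda$.

It remains to prove $R_n(\lambda)\gtrsim\delta_nr'$, where $r'=m^{d-2t}/(\lambda n)$. We may assume that $r'$ exceeds a large constant. The construction uses the fact that clustered nodes give Fourier matrices singular values comparable to powers of the cluster diameter; see, e.g., \citet{batenkov}.

\paragraph{The design.}
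Fix an integer $p>Bd$, and set $\rho=(r')^{-1/(2p)}$ and $\ell=2\pi(p+1)$. Let $y_1,\dots,y_J$ be the points of $(\ell/m)\mathbb Z^d\cap[-b,b]^d$, so that $J\asymp m^d$. Let $Q_i=y_i+[-\rho/m,\rho/m]^d$.

The design is a mixture of uniform laws. It has mass $1/n$ on each cluster $Q_i$, a background of mass $c_1J/n$ on $\Omega$, and the remaining mass on $K$. The constant $c_1$ is chosen below. Since $r'\lesssim n^B$, the density of a cluster component is $\lesssim\delta_n\rho^{-d}\lesssim\delta_nn^{1/2}=o(1)$. Hence (iv) holds. We take $f^\star=0$ and independent $\mathcal N(0,\sigma^2)$ noise.

Let $N$ be the dimension of the space of polynomials of degree at most $p$ in $d$ variables. Call $i$ \emph{good} if exactly $N$ inputs are drawn from the $i$-th cluster component and there is a unit vector $\gamma_i\in\mathbb R^n$, supported on their indices, such that
\[
\sum_j\gamma_{ij}P(X_j)=0\quad\text{whenever }\deg P<p,\qquad
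\Big|\sum_j\gamma_{ij}\big(m(X_j-y_i)_1\big)^p\Big|\ge c_0\rho^p .
\]
Almost surely, $N$ uniform points of a cube are unisolvent for polynomials of degree at most $p$. By scaling, for a small constant $c_0$, each $i$ is good with probability at least some $p_0>0$ that depends only on $p$ and $d$. So at least $p_0J/2$ indices are good, with probability at least $p_0/2$.

Call an input \emph{bad} if it is drawn from the background or from a cluster component that receives more than $N_1$ inputs. The expected number of bad inputs is at most $J(c_1+2/N_1)$. Choose $c_1$ and $N_1$ so that this is at most $p_0^2J/16$. By Markov's inequality, with probability at least $p_0/4$, there are at least $p_0J/2$ good indices and at most $p_0J/4$ bad inputs. We condition on such a sample. Let $T$ be the matrix whose rows are the vectors $\gamma_i$ for good $i$. These rows are orthonormal.

\paragraph{Test functions.}
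Let $\varphi_0$ be a real Schwartz function with $\varphi_0(0)=1$ and spectrum in $[-1/2,1/2]^d$. Set
\[
\varphi(z)=z_1^p\,\varphi_0(z)\prod_{l=1}^d\Big(\frac{\sin(\pi z_l/\ell)}{\pi z_l/\ell}\Big)^{p+1}.
\]
This Schwartz function has spectrum in $[-1,1]^d$. It equals $z_1^p+\mathcal O(\|z\|_2^{p+1})$ near $0$, and vanishes to order at least $p+1$ on $\ell\mathbb Z^d\setminus\{0\}$. The periodization $g_i$ of $\varphi(m(\cdot-y_i))$ thus belongs to $H_m$.

Let $g=\sum_ia_ig_i$, where $a_i=0$ unless $i$ is good. The rapid decay of $\varphi$, Taylor's formula, and Young's inequality give $\|g\|_t^2\lesssim m^{2t-d}\|a\|_2^2$ and
\[
\sum_{i=1}^J\sup_{x\in Q_i}\big|g(x)-a_i\big(m(x-y_i)_1\big)^p\big|^2\lesssim\rho^{2p+2}\|a\|_2^2 .
\]
They also show that $\sup_K|g|$ is a negligible multiple of $\|a\|_2$. The periodic copies of $\varphi$ contribute negligible amounts, which are absorbed because $\rho$ is at least a power of $1/n$.

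Now require $g$ to vanish at the bad inputs. This leaves a space of vectors $a$ of dimension at least $p_0J/4$. Write $g(\mathbb X)=(g(X_j))_{j\le n}$. Since $\rho$ is small and $n\lambda m^{2t-d}=\rho^{2p}$, on this space
\[
\|Tg(\mathbb X)\|_2^2\gtrsim\rho^{2p}\|a\|_2^2\gtrsim\|g(\mathbb X)\|_2^2+n\lambda\|g\|_t^2 .
\]

\paragraph{Conclusion.}
Let $H$ now be the hat matrix of the $n$ inputs. The nonzero eigenvalues of $THT^\top$ are those of the form $\|Tg(\mathbb X)\|_2^2$ relative to $\|g(\mathbb X)\|_2^2+n\lambda\|g\|_t^2$ on $H_m$. By the min--max principle, at least $p_0J/4$ of them are $\gtrsim1$. Averaging over the noise,
\[
\E_\varepsilon\|T\hat f(\mathbb X)\|_2^2=\sigma^2\|TH\|_F^2\ge\sigma^2\|THT^\top\|_F^2\gtrsim m^d .
\]
Every $g\in H_m$ is reproduced by convolution with a fixed Schwartz kernel rescaled by $m$. So, for every $A>d$,
\[
m^{-2p}|\nabla^pg(x)|^2\le C_A\,m^d\int g(y)^2\big(1+m\operatorname{dist}(x,y)\big)^{-A}dy .
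\]
As $\gamma_i$ annihilates polynomials of degree less than $p$, it follows that
\[
\|Tg(\mathbb X)\|_2^2\lesssim\rho^{2p}\sum_i\sup_{Q_i}m^{-2p}|\nabla^pg|^2\lesssim\rho^{2p}\Big(m^d\int_Ug^2+n^{-B}\|g\|_0^2\Big).
\]
Since $\E_\varepsilon\|\hat f\|_0^2\le\sigma^2/\lambda$, we get $\E_\varepsilon\int_U\hat f^2\gtrsim\rho^{-2p}=r'$. The background has density $\gtrsim\delta_n$, and the conditioning event has probability at least $p_0/4$. Hence $R_n(\lambda)\gtrsim\delta_nr'$. \qed

\subsection{Proof of Proposition~\ref{prop:alias}}\label{app:alias}

Fix $\zeta>0$, small in terms of $\eta$, $s$, and $d$, and let $h=m^{-1-\zeta}$. We enlarge the support of the design in steps of size $h$ and follow the value of a variational problem. The design and the target are read off from a step at which this value drops.

\paragraph{A local estimate.}
For every fixed integer $k\ge0$, every nonempty compact set $E$, and every $g\in H_m$,
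\begin{equation}\label{eq:local}
h^d\sup_{E(2h)}g^2+\sum_{|\beta|\le k}h^{2|\beta|}\int_{E(2h)}|\partial^\beta g|^2\lesssim\int_{E(h)}g^2+\lambda n^{-2}\|g\|_0^2 .
\end{equation}
To prove this, choose a maximal $2h$-separated family $(x_i)$ in $E$. The cubes $Q_i$ of center $x_i$ and radius $h$ lie in $E(h)$ and have disjoint interiors. The concentric cubes $4Q_i$ cover $E(2h)$.

We have $\|\partial^\beta g\|_\infty\le m^{|\beta|}\sqrt D\,\|g\|_0$. Hence the Taylor polynomial $P_i$ of $g$ at $x_i$, of degree $N\ge k$, satisfies
\[
h^{|\beta|}|\partial^\beta(g-P_i)|\le C_N\,m^{d/2-\zeta(N+1)}\|g\|_0\quad\text{on }4Q_i,\qquad|\beta|\le k .
\]
Take $N$ to be a large constant. The equivalence of norms on polynomials of degree at most $N$ then gives
\[
\sup_{4Q_i}h^{2|\beta|}|\partial^\beta g|^2\lesssim h^{-d}\int_{Q_i}g^2+n^{-B-2}\|g\|_0^2 .
\]
Multiplying by $h^d$ and summing over the $\mathcal O(h^{-d})$ cubes proves~\eqref{eq:local}.

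\paragraph{Two variational problems.}
We choose a compact set $\Gamma$ and a smooth function $\psi$ supported in the interior of $U$.
\begin{itemize}
\item If $d\ge2$, then $\Gamma=\{0\}^2\times[-b,b]^{d-2}$, and $\psi(x)=x_1^{t-1}$ on $[-2b,2b]^d$.
\item If $d=1$, then $\Gamma=\{0\}$, and $\psi$ is nonzero and supported in $(b,2b)$.
\end{itemize}
For $h\le\rho\le3b$, let $A_\rho=(K\cup\Gamma)(\rho)$, and let $\nu_\rho$ be the uniform law on $A_\rho$. Its density on $A_\rho$ lies between $1$ and $1/|K|$. Define
\begin{align*}
W(\rho)&=\max\big\{2\langle\psi,g\rangle_t-\|g\|_t^2:\ g\in H^t(\T^d),\ g=0\text{ a.e. on }A_\rho\big\},\\
V(\rho)&=\max\big\{2\langle\psi,g\rangle_t-\|g\|_t^2-\lambda^{-1}\nu_\rho(g^2):\ g\in H_m\big\}.
\end{align*}
The function $W$ is non-increasing. The maximizer $q_\rho$ in the second problem satisfies
\begin{equation}\label{eq:euler}
\nu_\rho(q_\rho g)+\lambda\langle q_\rho,g\rangle_t=\lambda\langle\psi,g\rangle_t\qquad\text{for all }g\in H_m .
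\end{equation}
In particular, $\|q_\rho\|_t\lesssim1$ and $e_\rho:=\nu_\rho(q_\rho^2)/\lambda\lesssim1$.

Let $\chi_\rho$ be a smooth cutoff that equals $1$ on $A_\rho$, is supported in $A_\rho(h)$, and satisfies $|\partial^\beta\chi_\rho|\lesssim h^{-|\beta|}$. Apply~\eqref{eq:local} with $E=(K\cup\Gamma)(\rho-h)$. The Leibniz rule and interpolation between the orders $0$ and $\lceil s\rceil$ give
\begin{equation}\label{eq:cutoff}
\|\chi_\rho q_\rho\|_{s'}^2\lesssim h^{-2s'}\lambda(e_\rho+n^{-2}),\qquad s'\in\{0,t,s\}.
\end{equation}
As $\lambda\le n^{-\eta}\delta_n$ and $t\le s$, we have $\|\chi_\rho q_\rho\|_t\lesssim m^{s\zeta}n^{-\eta/2}\lesssim n^{-\eta/4}$. Using $(1-\chi_\rho)q_\rho$ as a competitor in $W(\rho)$ yields
\begin{equation}\label{eq:VW}
V(\rho)\le W(\rho)+Cn^{-\eta/4}.
\end{equation}
Using $q_\rho$ as a competitor in $V(\rho+h)$, and then~\eqref{eq:local}, yields
\begin{equation}\label{eq:step}
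V(\rho)-V(\rho+h)\le\lambda^{-1}\nu_{\rho+h}(q_\rho^2)\lesssim e_\rho+n^{-2}.
\end{equation}
Finally, because $t$ is an integer, $\langle\cdot,\cdot\rangle_t$ is an integral of products of derivatives. In particular,
\begin{equation}\label{eq:locality}
\langle\psi,g\rangle_t=\int g\,\big(\psi+(-\Delta)^t\psi\big),\qquad\text{so that}\quad|\langle\psi,g\rangle_t|\lesssim\|g\|_{L^2(\Omega)} .
\end{equation}

\paragraph{Capacity in codimension two.}
Let $d\ge2$. We claim that, for $\rho$ small,
\begin{equation}\label{eq:capacity}
W(\rho/2)-W(\rho)\gtrsim\log^{-2}(1/\rho).
\end{equation}
The maximizer $g_0$ in $W(\rho)$ is the orthogonal projection of $\psi$ on the functions that vanish on $A_\rho$. Hence $u=\psi-g_0$ equals $\psi$ on $A_\rho$, and $\langle u,\psi\rangle_t=\|u\|_t^2$.

The function $\partial_1^{t-1}u$ belongs to $H^1(\T^d)$ and equals $(t-1)!$ on $\Gamma(\rho)$. Now, a function of $H^1(\T^2)$ that equals $1$ on $[-\rho,\rho]^2$ has squared norm $\gtrsim1/\log(1/\rho)$. Indeed, it has integral $1$ against a rescaled smooth probability density supported in this square, whose squared $H^{-1}$ norm is $\mathcal O(\log(1/\rho))$. Applying this on the slices with $(x_3,\dots,x_d)\in[-b,b]^{d-2}$ gives
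\[
\langle u,\psi\rangle_t=\|u\|_t^2\gtrsim1/\log(1/\rho).
\]

Let $\chi$ be a smooth cutoff that equals $1$ on $\Gamma(\rho/2)$, is supported in the interior of $\Gamma(\rho)$, and satisfies $|\partial^\beta\chi|\lesssim\rho^{-|\beta|}$. The derivatives of $\chi\psi$ up to order $t$ are $\mathcal O(1/\rho)$, and $|\Gamma(\rho)|\lesssim\rho^2$. Therefore $g_1=(1-\chi)\psi$ has $\|g_1\|_t\lesssim1$, and it vanishes on $A_{\rho/2}$. Since $u=\psi$ near the support of $\chi$, identity~\eqref{eq:locality} gives
\[
\langle u,g_1\rangle_t=\langle u,\psi\rangle_t-\langle\psi,\chi\psi\rangle_t=\langle u,\psi\rangle_t-\mathcal O(\rho^2)\gtrsim1/\log(1/\rho).
\]
Optimizing over the competitors $g_0+\theta g_1$, $\theta\in\mathbb R$, shows that $W(\rho/2)-W(\rho)\ge\langle u,g_1\rangle_t^2/\|g_1\|_t^2$. This proves~\eqref{eq:capacity}.

\paragraph{Choice of the radius.}
We now show that there is a radius $\rho\in[h,3b]$ with
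\begin{equation}\label{eq:e}
e_\rho\gtrsim m^{-3\zeta}\quad\text{if }d\ge2,\qquad e_\rho\gtrsim m^{-1-\zeta}\quad\text{if }d=1 .
\end{equation}

Suppose that $d\ge2$, and let $\rho_0=m^{-1+\zeta}$. Convolve the maximizer in $W(\rho_0/2)$ with an even smooth probability density rescaled to radius $\rho_0/4$. The result vanishes on $A_{\rho_0/4}$. Its norm $\|\cdot\|_t$ has not increased, and its inner product with $\psi$ has changed by $\mathcal O(\rho_0)$, because $\psi$ is smooth. As $m\rho_0=m^\zeta$, applying $\Pi_m$ changes it by a negligible amount in $H^t$. Thus
\[
V(\rho_0/4)\ge W(\rho_0/2)-C\rho_0 .
\]
Starting from $\rho_0/4$, we reach a radius $\rho_1\ge\rho_0$ in $\mathcal O(m^{2\zeta})$ steps of size $h$. By~\eqref{eq:VW} and~\eqref{eq:capacity}, $V(\rho_0/4)-V(\rho_1)\gtrsim\log^{-2}m$. At one of these steps, $V$ drops by $\gtrsim m^{-3\zeta}$, and~\eqref{eq:step} gives~\eqref{eq:e}.

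Suppose that $d=1$. The function $\psi$ vanishes on $A_{b/4}$, so the competitor $\Pi_m\psi$ gives $V(b/4)\ge\|\psi\|_t^2-o(1)$. On the other hand, $W(\rho)=0$ for $\rho\ge2b$, by~\eqref{eq:locality}. By~\eqref{eq:VW}, $V$ drops by a constant over $\mathcal O(1/h)$ steps, and~\eqref{eq:step} again gives~\eqref{eq:e}.

\paragraph{The target and the design.}
Fix such a radius, and write $q,\nu,e,\chi$ for $q_\rho,\nu_\rho,e_\rho,\chi_\rho$. In both cases, $e\gtrsim1/n$. Set
\[
f^\star=\theta\chi q,\qquad\theta=\frac{c\,h^s}{\sqrt{\lambda e}},\qquad\PX=\Big(1-\frac1n\Big)\nu+\frac1n\operatorname{Unif}(\Omega).
\]
By~\eqref{eq:cutoff}, for a small constant $c$, we have $\|f^\star\|_s\le1$ and $\|f^\star\|_0\lesssim h^s$. The design satisfies (iv) and has density at least $1/n$ on $\Omega$. With probability at least $1/4$, all inputs are drawn from the component $\nu$. We condition on this event, so that the inputs are independent with law $\nu$.

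\paragraph{Passing to the sample.}
Equip $H_m$ with the norm $\|g\|_\nu^2=\nu(g^2)+\lambda n^{-2}\|g\|_t^2$. Then $\|q\|_\nu^2\le2\lambda e$ for $n$ large. By~\eqref{eq:local}, an orthonormal basis $(v_i)$ for this norm satisfies $\sum_iv_i^2\lesssim h^{-d}$ on $A_\rho$. Hence
\[
\E\sum_{i,l}\big((\Pn-\nu)(v_iv_l)\big)^2\le\frac1n\,\nu\Big(\Big(\sum_iv_i^2\Big)^2\Big)\lesssim\frac{h^{-2d}}n\lesssim m^{d-2s+2d\zeta}.
\]
This tends to zero for $\zeta$ small, because $s>d/2$. So, with conditional probability at least $1/2$,
\begin{equation}\label{eq:conc}
|(\Pn-\nu)(gg')|\le\tfrac1{12}\|g\|_\nu\|g'\|_\nu\qquad\text{for all }g,g'\in H_m .
\end{equation}

At the inputs, $f^\star=\theta q$. Therefore $\bar f=\theta z$, where $z\in H_m$ solves
\[
\Pn(zg)+\lambda\langle z,g\rangle_t=\Pn(qg)\qquad\text{for all }g\in H_m .
\]
This implies $\Pn(z^2)+\lambda\|z\|_t^2\le\Pn(q^2)$, and so $\|z\|_\nu\le2\|q\|_\nu$ by~\eqref{eq:conc}. Take $g=q$ in the last display and $g=z$ in~\eqref{eq:euler}. We obtain
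\[
\lambda\langle\psi,z\rangle_t=\Pn(q^2)+(\nu-\Pn)(qz)\ge\lambda e-\tfrac14\|q\|_\nu^2\ge\lambda e/2 .
\]

\paragraph{Conclusion.}
By~\eqref{eq:locality}, $\|\bar f\|_{L^2(\Omega)}\gtrsim\theta e\asymp h^s\sqrt{e/\lambda}$. Since $\lambda\lesssim m^{-2s}\le m^{-2}$, the bound~\eqref{eq:e} shows that $e/\lambda\to\infty$, so this dominates $\|f^\star\|_0$. With probability at least $1/8$, we thus have
\[
\|\bar f-f^\star\|_{L^2(\Omega)}^2\gtrsim h^{2s}e/\lambda\asymp m^{-2s\zeta}\,e\,\delta_n/\lambda .
\]
The result follows from~\eqref{eq:e} when $\zeta$ is small enough. \qed

\subsection{Proof of Proposition~\ref{prop:line}}

Here $d=1$, $t\ge1$, and the inputs lie in $[-\pi/2,\pi/2]$. Fix a small $\zeta>0$, and now let $h=m^{-1+\zeta}$. We write $\TV$ for the total variation and $\osc_I$ for the oscillation on $I$. On $H^t(\T)$, define
\[
a(g,g')=\lambda^{-1}\Pn(gg')+\langle g,g'\rangle_t .
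\]
The noiseless term is handled by an Aubin--Nitsche duality argument, which relies on the following deterministic lemma.

\begin{lemma}\label{lem:dual}
Let $J\ge1$, and let $\Xi$ be a function on $\T$ with $\|\Xi\|_\infty\lesssim1$ and $\TV(\Xi)\lesssim J$. Let $q\in H^t(\T)$ solve
\begin{equation}\label{eq:dual}
a(q,g)=\int\Xi\,g^{(t)}\qquad\text{for all }g\in H^t(\T).
\end{equation}
Then there is $g\in H_m$ with $a(q-g,q-g)\lesssim hJ$, uniformly in the positions of the inputs.
\end{lemma}

The next four paragraphs prove the lemma.

\paragraph{Spline projections.}
Partition $[-\pi,\pi]$ into consecutive intervals $I_1,I_2,\dots$, and let $\mathcal P$ be the $L^2$ projection on the splines of degree less than $t$ with simple knots at the partition points. By the theorem of \citet{shadrin}, in the form given by \citet{passenbrunner}, there are $C$ and $\theta<1$, depending only on $t$, such that the kernel of $\mathcal P$ satisfies
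\[
\int_{I_j}|\mathcal P(x,y)|\,dy\le C\theta^{|i-j|}\qquad\text{for }x\in I_i .
\]
In particular, $\mathcal P$ is bounded on $L^\infty$, uniformly in the partition.

It is also uniformly bounded for the total variation. Indeed, let $F$ be a unit step located in $I_j$. Since $\mathcal P1=1$, the kernel bound gives $|F-\mathcal PF|\lesssim\theta^{|i-j|}$ on $I_i$. On each $I_i$, the function $F-\mathcal PF$ consists of at most two polynomial pieces of degree less than $t$. Summing over $i$ gives $\TV(F-\mathcal PF)\lesssim1$. Writing a function of bounded variation as a constant plus a superposition of steps, we get $\TV(F-\mathcal PF)\lesssim\TV(F)$ for all such $F$.

\paragraph{Regularity of $q$.}
We show that
\begin{equation}\label{eq:reg}
\|q^{(t)}\|_\infty\lesssim1,\qquad\TV(q^{(t)})\lesssim J .
\end{equation}
Taking $g=q$ in~\eqref{eq:dual} gives $\|q\|_{C^{t-1}}\lesssim\|q\|_t\lesssim1$. Choose a periodic function $Q$, with $\|Q\|_{C^{t+1}}\lesssim1$, that vanishes on $[-\pi/2,\pi/2]$ and has the same derivatives of order less than $t$ as $q$ at $\pi$. Then $\tilde q=q-Q$ belongs to $H_0^t(-\pi,\pi)$ and
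\[
\int\tilde q^{(t)}g^{(t)}+\frac1{n\lambda}\sum_j\tilde q(X_j)g(X_j)=\int\tilde\Xi\,g^{(t)}\qquad\text{for all }g\in H_0^t(-\pi,\pi).
\]
Here $\tilde\Xi=\Xi-Q^{(t)}-(-1)^tq^{(-t)}$, and $q^{(-t)}$ is the $t$-fold primitive of $q$ from $-\pi$. Thus $\|\tilde\Xi\|_\infty\lesssim1$ and $\TV(\tilde\Xi)\lesssim J$.

Keep $\tilde\Xi$ fixed, and replace the weight $1/(n\lambda)$ of each input by its own weight in $[0,\infty]$. An infinite weight constrains the solution and the test functions to vanish at that input. By the Sherman--Morrison formula, when one weight goes from $0$ to $\infty$ with the others fixed, the solution runs through a line segment. By induction, $\tilde q$ is a convex combination of solutions whose weights all belong to $\{0,\infty\}$. This is a form of the convexity property of least squares described by \citet{bental}.

Consider one such solution, and let $S$ be the set of inputs with infinite weight. By Taylor's formula, $\{g^{(t)}:g\in H_0^t,\ g|_S=0\}$ is the orthogonal complement of the splines of degree less than $t$ with simple knots in $S$. The $t$-th derivative of the solution is therefore $\tilde\Xi-\mathcal P\tilde\Xi$, for the corresponding projection $\mathcal P$. The previous paragraph gives~\eqref{eq:reg}.

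\paragraph{Local polynomial approximation.}
Cover $\T$ by closed intervals $I$ of length $\asymp h$, whose concentric triples $I^*$ have bounded overlap. Choose them so that there is a smooth nonnegative partition of unity $(\chi_I)$, with $\chi_I$ supported in $I$ and $|\chi_I^{(j)}|\le C_jh^{-j}$. Let
\[
o_I=\osc_{I^*}q^{(t)}+\osc_{I^*}\Xi,\qquad\mathcal D_I(g)=\frac1{n\lambda}\sum_{X_j\in I}g(X_j)^2 .
\]
By~\eqref{eq:reg}, $\sum_Io_I^2\lesssim J$. We claim that for each $I$ there is a polynomial $p_I$ of degree at most $t$ with
\begin{equation}\label{eq:poly}
\|(q-p_I)^{(j)}\|_{L^\infty(I)}\lesssim h^{t-j}o_I\quad(0\le j\le t),\qquad\mathcal D_I(q-p_I)\lesssim h\,o_I^2 .
\end{equation}

Let $\omega$ minimize $\mathcal D_I$ among the monic polynomials of degree $t$ with all roots in $I$. Let $p$ be the polynomial of degree at most $t$ that interpolates $q$ at the roots of $\omega$, with multiplicities, and whose $t$-th derivative is the mean of $q^{(t)}$ on $I$. Then $|(q-p)^{(t)}|\le o_I$ on $I^*$. By Rolle's theorem, $p$ satisfies the first bound in~\eqref{eq:poly}, even on $I^*$. The interpolation error formula gives $|q-p|\le o_I|\omega|$ on $I$, whence
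\[
\mathcal D_I(q-p)\le o_I^2\,\mathcal D_I(\omega).
\]
If $\mathcal D_I(\omega)\le h$, we take $p_I=p$.

Suppose that $\mathcal D_I(\omega)>h$. We show that $p_I=0$ works. For a complex number $z$, with nearest point $y$ in $I$, one has
\[
|x-z|\ge\frac{|x-y|}{2\operatorname{diam}I}\,\sup_{x'\in I}|x'-z|\qquad(x\in I).
\]
Apply this to the roots of $p$, and add factors $|x-y|/\operatorname{diam}I\le1$, with $y\in I$, if $\deg p<t$. We find a monic $\tilde\omega$ of degree $t$, with all roots in $I$, such that $|p|\gtrsim h^{-t}\|p\|_{L^\infty(I)}|\tilde\omega|$ on $I$. By the minimality of $\omega$,
\[
h^{-2t}\|p\|_{L^\infty(I)}^2\lesssim\frac{\mathcal D_I(p)}{\mathcal D_I(\omega)}\lesssim\frac{\mathcal D_I(q)}h+o_I^2 .
\]
The equivalence of norms on polynomials now gives
\[
M_I:=\max_{0\le j\le t}h^{j-t}\|q^{(j)}\|_{L^\infty(I^*)}\lesssim o_I+\sqrt{\mathcal D_I(q)/h}.
\]
Take $g=\chi q$ in~\eqref{eq:dual}, where $\chi\ge0$ is a cutoff at scale $h$ that equals $1$ on $I$ and is supported in $I^*$. Drop the nonnegative term $\int\chi q^2$. Since $(\chi q)^{(t)}$ has mean zero,
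\[
\mathcal D_I(q)\le\int(\Xi-q^{(t)})(\chi q)^{(t)}\lesssim h\,o_IM_I .
\]
The last two displays imply $M_I\lesssim o_I$ and $\mathcal D_I(q)\lesssim ho_I^2$. This proves~\eqref{eq:poly}.

\paragraph{End of the proof of Lemma~\ref{lem:dual}.}
Let $\tilde g=\sum_I\chi_Ip_I$. Since $q-\tilde g=\sum_I\chi_I(q-p_I)$, the bounds~\eqref{eq:poly} give
\[
a(q-\tilde g,q-\tilde g)\lesssim h\sum_Io_I^2\lesssim hJ .
\]
Each $p_I$ is $\mathcal O(1)$ on $I$, so $\|\tilde g^{(j)}\|_\infty\le C_jh^{-j}$ for every $j$. As $mh=m^\zeta$, the difference $\tilde g-\Pi_m\tilde g$ is negligible in $H^t$, hence in sup-norm, hence for the form $a$. The function $g=\Pi_m\tilde g$ proves the lemma.

\paragraph{Oscillations of the fit.}
Let $\bar f_\infty$ minimize $\mathcal J$ over $H^t(\T)$. Then $\|\bar f_\infty\|_t\le\|f^\star\|_t\lesssim1$. The difference $w=\bar f-\bar f_\infty$ is $a$-orthogonal to $H_m$, and
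\[
a(w,w)\le Z:=\mathcal J(\bar f)/\lambda,\qquad\E Z\lesssim1+\delta_n/\lambda .
\]

Consider $J$ intervals with disjoint interiors. The sum of the oscillations of $w$ on them equals $2\pi\int\xi w'$, for a step function $\xi$ with $|\xi|\le1$ and $\TV(\xi)\le2J$. Subtracting the mean of $\xi$ and integrating by parts, we can write $\int\xi g'=\int\Xi g^{(t)}$ for all $g\in H^t(\T)$, with $\Xi$ as in Lemma~\ref{lem:dual}. With $q$ and $g$ given by the lemma,
\[
\int\xi w'=a(q,w)=a(q-g,w)\lesssim\sqrt{hJZ}.
\]
So, in any family of intervals with disjoint interiors, the $J$-th largest oscillation of $w$ is $\lesssim\sqrt{hZ/J}$. For a family of at most $n$ intervals, it follows that
\begin{equation}\label{eq:osc}
\sum_I(\osc_Iw)^2\lesssim hZ\log n .
\end{equation}
The case $J=1$ and the bound $\Pn(w^2)\le\lambda Z$ also give $\|w\|_\infty^2\lesssim(h+\lambda)Z$. Taking expectations proves the sup-norm statement of the proposition.

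\paragraph{Noiseless term.}
Split $\Omega$ into intervals of equal $\PX$-mass $\mu$, where $C_1n^{-1}\log n\le\mu\le2C_1n^{-1}\log n$. If $C_1$ is large, Chernoff's inequality shows that each interval contains at least $n\mu/2$ inputs, except with probability $n^{-B-1}$. On this event, $v=\bar f-f^\star$ satisfies
\[
\PX(v^2)\le4\Pn(v^2)+2\mu\sum_I(\osc_Iv)^2\lesssim\lambda Z+\frac{\log n}n(1+hZ\log n).
\]
Here we used~\eqref{eq:osc} and the fact that $\bar f_\infty-f^\star$ is bounded in $H^1$. On the complementary event, $\|v\|_\infty^2\lesssim1/\lambda\le n^B$ by~\eqref{eq:J}. Therefore, for $\zeta$ small,
\[
\E\PX(v^2)\lesssim\lambda+\delta_n+\frac{h\,\delta_n\log^2n}{\lambda n}\lesssim\lambda+\delta_n+n^\eta\frac{\delta_n}{m\lambda n}.
\]

\paragraph{Variance term.}
We return to~\eqref{eq:var}. Let $X_j$ be the input nearest to $X_i$ among the other $n$, and let $\Delta_i=|X_i-X_j|$. Then $\sum_i\Delta_i\le2\pi$. As $t\ge1$, we have $g(X_i)^2\le2g(X_j)^2+C\Delta_i\|g\|_t^2$, and so $\ell_i\le2+C\Delta_i/(n\lambda)$.

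If $\ell_i>4$, this gives $\ell_i\le2C\Delta_i/(n\lambda)$. If $\ell_i\le4$, then $\ell_i\le5\ell_i/(1+\ell_i)$. Hence $\sum_i\ell_i\lesssim m+1/(n\lambda)$, and the variance term is
\[
\lesssim\frac mn+\frac1{n^2\lambda}\asymp\delta_n+\frac{\delta_n}{m\lambda n}.
\]
Adding the two terms completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:window}}

\paragraph{Theorem.}
The upper bound is Proposition~\ref{prop:line} if $d=1$ and $t\ge1$. It follows from Proposition~\ref{prop:upper} otherwise.

If $t<d/2$, then $r_\star\asymp m^{d-2t}/(\lambda n)$, and the lower bound follows from Proposition~\ref{prop:noise}. Suppose that $t\ge d/2$, so that $t\ge1$ and $\alpha^2\lesssim\log n$. Proposition~\ref{prop:noise} gives $R_n(\lambda)\gtrsim\lambda+\delta_n$, which suffices when $\lambda\ge1/n$.

When $\lambda<1/n$, apply Proposition~\ref{prop:alias} with $\min\{\eta/2,d/(2s+d)\}$ in place of $\eta$, and take $\varepsilon=0$. The design has density at least $1/n$ on $\Omega$, so
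\[
R_n(\lambda)\ge\frac1n\,\E\|\bar f-f^\star\|_{L^2(\Omega)}^2\gtrsim n^{-\eta/2}\delta_nr_\star/\alpha^2\gtrsim n^{-\eta}\delta_nr_\star .
\]

\paragraph{Corollary.}
For $t=0$, we have $r\asymp\delta_n/\lambda$, and (a) follows from Propositions~\ref{prop:upper} and~\ref{prop:noise}. For $t=s$ and $\lambda=n^{-a}$, we have $r_\star\asymp n^{a-1}$ if $d\ge2$, and $r_\star\asymp n^{a-(2s+2)/(2s+1)}$ if $d=1$. The sufficiency in (b) follows from Proposition~\ref{prop:upper}. All other assertions in (b) and (c) follow from Theorem~\ref{thm:main}, with $B>a$ and $\eta$ arbitrarily small. \qed

\end{document}
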